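\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The second-order term in Aldous' theorem]{The second-order term in Aldous' theorem\\ for smooth functionals of the Harris path}
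\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Functional data analysis of large random trees rests on Aldous' theorem: the rescaled Harris path of a Galton-Watson tree conditioned on having $n$ nodes converges to a Brownian excursion. This paper identifies the next term of the approximation, for critical birth distributions with positive variance and finite moments of all orders. For smooth functions of integral statistics of the path, with polynomial growth, we obtain an explicit correction of order $n^{-1/2}$ and a remainder $O(n^{-1+\epsilon})$. Apart from deterministic shifts, the correction is the effect of a Brownian snake whose variance, which may be negative, is proportional to the Schwarzian derivative of the offspring generating function. The expansion also holds uniformly for the distribution functions of non-degenerate linear statistics. As an application, we compute the bias of the least square and Wasserstein estimators of the scale parameter.
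\end{abstract}

\maketitle

\section{Introduction}

An ordered tree is determined by its Harris path, which records the height of a particle traveling around it. A sample of trees can thus be treated as a sample of curves. This point of view has been used for blood vessels \cite{Shen}, and it underlies the statistical methods of \cite{AGH,Bharath} for conditioned Galton-Watson trees, a model that includes uniform plane, binary and labelled trees.

Let $\tau_n$ be a critical Galton-Watson tree with offspring variance $\sigma^2\in(0,\infty)$, conditioned on having $n$ nodes, and let $\mathcal H[\tau_n]$ be its Harris path. Aldous \cite[Theorem 23]{Aldous} proved that, in $\mathcal C([0,1],\R)$,
\begin{equation}\label{eq:aldous}
X_n=\frac{\mathcal H[\tau_n](2n\,\cdot)}{\sqrt n}\ \stackrel{(d)}{\longrightarrow}\ X=\frac2\sigma\,\ee,
\end{equation}
where $\ee$ is the normalized Brownian excursion. Aza\"is, Genadot and Henry \cite{AGH} derived from \eqref{eq:aldous} two estimators of $\sigma^{-1}$ for a forest of such trees. Averaging over the forest removes the noise, but it does not remove the error in \eqref{eq:aldous}. They observed that mean Harris paths of binary trees lie below their limit, fitted a correction to simulations, and raised the question of the rate of convergence.

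The aim of the present paper is to compute the error in \eqref{eq:aldous}, at the level of the law of the whole path. We assume that the birth distribution has moments of all orders. Let $\gamma$ be its third central moment, and set
$$
\kappa=\frac{2\gamma}{3\sigma^4}-1,\qquad b=\kappa+\frac12-\frac1{\sigma^2}.
$$
Given $X$, let $Z$ be the head of the Brownian snake driven by $X$, that is, the centered Gaussian process with covariance $\min_{[s,t]}X$. Suppose that $F(x)$ is a smooth function, with derivatives of polynomial growth, of finitely many scalar products of $x$ with bounded functions. We show that, for every $\epsilon>0$,
\begin{equation}\label{eq:intro}
\E[F(X_n)]=\E[F(X)]+\frac1{\sqrt n}\,\E\Big[b\,F'(X)(\one)+\frac\kappa2\,F''(X)(Z,Z)\Big]+O(n^{-1+\epsilon}).
\end{equation}
When $\kappa\ge0$, such functionals therefore see the Harris path as
$$
\sqrt n\,X+\sqrt\kappa\,n^{1/4}Z+b .
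$$
When $\kappa<0$, the snake has to be added to the discrete path instead (Corollary \ref{cor:snake}). Up to the factor $2/(3\sigma^4)$, the constant $\kappa$ is the Schwarzian derivative at $1$ of the offspring generating function. It equals $-1$ for all binary trees, $-1/3$ for labelled trees and $0$ for plane trees.

Formula \eqref{eq:intro} is a special case of Theorem \ref{thm:main}, which allows nonlinear integrals of the heights of several nodes and of their common ancestors. Theorem \ref{thm:cdf} gives the corresponding expansion for the distribution functions of non-degenerate linear statistics, among them the total path length and the statistic of \cite{AGH}. In particular, it yields a Berry-Esseen bound of order $n^{-1/2}$ and decides when this order is attained. These results compare laws and do not provide a coupling. They do not cover extremal functionals such as the height of the tree.

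Convergence of expectations in \eqref{eq:aldous} is established in \cite{DM}, and the finite-dimensional marginals are studied through generating functions in \cite{Gittenberger}. Generating functions also give lower-order terms for individual moments of particular parameters: see Richard \cite{Richard} for sums of powers of the heights, and \cite[Remark 3.3]{FJW}, where $\gamma/(3\sigma^4)$ appears in the mean of the shape functional. For random walks, there are second-order results for smooth functionals \cite{Barbour} and for the endpoint under a positivity constraint \cite{DTW}. They rely on independent increments, whereas the Harris path is in general not even Markov. We are not aware of an earlier functional expansion for \eqref{eq:aldous}.

The closest results are those of Marckert \cite{Marckert} and of Addario-Berry, Donderwinkel, Goldschmidt and Mitchell \cite[Corollary 1.8]{ADGM}. They find a Brownian snake of order $n^{1/4}$ in the difference between the height process and the rescaled \L ukasiewicz walk. That statement compares two codings of the same discrete tree, and its variance is $2\kappa+1+2\sigma^{-2}$. In the comparison with the Brownian excursion, it combines with the skewness of the walk, the time spent on ancestral lines and the presence of triple branchings. It is the sum of these effects that reduces to \eqref{eq:intro}.

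The paper is organized as follows. Section \ref{s:gw} introduces the reduced trees spanned by finitely many times and the operator that describes the correction. In Section \ref{s:exp}, we expand the law of the reduced tree for up to $n^\epsilon$ times. The main results are stated and proved in Section \ref{s:main}, where a Poisson sampling of the times leads from reduced trees to functionals of the path. Section \ref{s:stat} contains the consequences for estimation.

\section{Conditioned Galton-Watson trees}\label{s:gw}

\subsection{Definition and assumptions}

Let $\xi,\xi_1,\xi_2,\dots$ be independent with law $\mu$ on $\N=\{0,1,\dots\}$. We assume in the whole paper that
\begin{equation}\tag{H}
\E[\xi]=1,\qquad \sigma^2=\Var(\xi)>0,\qquad \E[\xi^J]<\infty\ \text{ for all }J\ge1.
\end{equation}
Note that $\gamma=\E[(\xi-1)^3]=\E[\xi(\xi-1)(\xi-2)]$. We use the constants
$$
a=\frac{\sigma^2}2,\quad \kappa=\frac\gamma{6a^2}-1,\quad \alpha=\frac{\kappa+1}2,\quad \beta=\frac\kappa2-\frac1{2a},\quad b=\alpha+\beta .
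$$
Let $D$ be the greatest common divisor of the support of $\mu$. The integer $n$ is always large and congruent to $1$ modulo $D$, and $\tau_n$ is the Galton-Watson tree conditioned on having $n$ nodes. We attach an extra node, the \emph{base}, below its root. A particle leaves the base and goes around the tree from left to right at unit speed. Its distance to the base at time $u\in[0,2n]$ is $\mathcal H[\tau_n](u)$. The root thus has height $1$, as in \cite{AGH}. The processes $X_n$ and $X$ are those of \eqref{eq:aldous}.

Besides \eqref{eq:aldous}, we need three known facts on this model. By \cite[Theorem 1.2]{ADJ},
\begin{equation}\label{eq:tail}
\prob(\|X_n\|_\infty>y)\le C\exp(-cy^2)
\end{equation}
uniformly in $n$, and the same bound holds for $X$. By \cite{Dwass}, the probability that $K$ independent unconditioned trees have $N\geq1$ nodes in total is
\begin{equation}\label{eq:dwass}
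q(K,N)=\frac KN\,\prob(\xi_1+\dots+\xi_N=N-K).
\end{equation}
It vanishes unless $K\equiv N$ modulo $D$. Finally, by \cite[Chapter VII, Theorem 13]{Petrov}, there are polynomials $\mathsf P_j$ such that, for every $J$, uniformly in $h\in D\mathbf Z$ and with $z=(h-N)/(\sigma\sqrt N)$,
\begin{equation}\label{eq:llt}
\frac{\sigma\sqrt{2\pi N}}D\,\prob(\xi_1+\dots+\xi_N=h)=\exp\Big(-\frac{z^2}2\Big)\Big(1+\sum_{j=1}^{J}\frac{\mathsf P_j(z)}{N^{j/2}}\Big)+o(N^{-J/2}).
\end{equation}
Here $\mathsf P_1(z)=\gamma(z^3-3z)/(6\sigma^3)$. In particular,
\begin{equation}\label{eq:q1}
q(1,n)=\frac{D}{2\sqrt{\pi a}}\,n^{-3/2}\big(1+O(n^{-1})\big).
\end{equation}

\subsection{From Harris paths to reduced trees}\label{ss:reduced}

Let $x$ be a continuous non-negative path. We write $\check x(t_1,\dots,t_k)$ for its minimum on the smallest interval containing $t_1,\dots,t_k$. For $\bt=(t_1,\dots,t_k)$, the matrix
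$$
M_x(\bt)=\big(\check x(t_i,t_j)\big)_{1\le i,j\le k}
$$
lists the heights of the points visited at these times and of their common ancestors.

Let $k\ge2$. A \emph{shape} $T$ is a plane binary tree with $k$ leaves, numbered from left to right, whose first branch point is joined to a base. It has one root edge, $k$ leaf edges and $k-2$ inner edges. Given edge lengths $\ell\in\R_+^{2k-1}$, let $M(T,\ell)_{ij}$ be the total length of the edges lying below both leaves $i$ and $j$. For increasing times, $M_x(\bt)=M(T,\ell)$ for some pair $(T,\ell)$, called the \emph{reduced tree}. This pair is unique if all inner edges have positive length. If exactly one inner edge has length zero, there are two such pairs, one for each way of splitting a triple branching.

The leaves cut the contour of $T$ into $k+1$ \emph{sectors}. Sector $i\in\{0,\dots,k\}$ runs from leaf $i$ to leaf $i+1$, where leaves $0$ and $k+1$ stand for the base. We write $e\sim i$ if the edge $e$ borders sector $i$, and we set
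$$
d_i=\sum_{e\sim i}\ell_e .
$$
Every edge borders two sectors, and every sector is bordered by at least two edges. Hence, if $\rho_0\le\rho$ denote the two smallest coordinates of $\ell$, then $d_i\ge\rho$ for all $i$.

For a $\mathcal C^2$ function $G$ on $\R^{k\times k}$, with partial derivatives $\partial_{ij}$, define
\begin{equation}\label{eq:L}
\cL G(M)=\frac\kappa2\sum_{i,j,i',j'}M_{iji'j'}\,\partial_{ij}\partial_{i'j'}G(M)+\sum_{i,j}(\alpha+\beta\one_{i=j})\,\partial_{ij}G(M),
\end{equation}
where $M_{iji'j'}$ is the smallest entry of $M$ with both indices in $\{i,j,i',j'\}$. This definition makes sense for all $k\ge1$ and does not depend on the order of the indices. If $M=M(T,\ell)$, then $M_{iji'j'}$ is the total length of the edges below the four leaves. Writing $\partial_e=\partial/\partial\ell_e$, the chain rule gives
\begin{equation}\label{eq:Ledges}
\cL=\sum_e\Big(\frac\kappa2\,\ell_e\,\partial_e^2+c_e\,\partial_e\Big),\qquad
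c_e=\begin{cases}\alpha&\text{for the root edge,}\\ \beta&\text{for a leaf edge,}\\0&\text{for an inner edge.}\end{cases}
\end{equation}
Thus $\cL$ perturbs the lengths by a white noise of variance $\kappa$ per unit length, extends the root edge by $\alpha$, and extends each leaf edge by $\beta$.

\subsection{Reduced trees of the Brownian excursion}

Let $0=t_0<t_1<\dots<t_k<t_{k+1}=1$ and $m_i=2n(t_{i+1}-t_i)$. Define
$$
\psi_s(x)=\sqrt{\frac{2a}\pi}\,\frac x{s^{3/2}}\exp\Big(-\frac{ax^2}{2s}\Big).
$$
One checks that
\begin{equation}\label{eq:heat}
\frac{\psi_s''(x)}{\psi_s(x)}=\frac as\Big(\frac{ax^2}s-3\Big)=2a\,\frac{\partial}{\partial s}\log\psi_s(x).
\end{equation}
The next lemma is classical (see \cite{Aldous,LeGall}). We recall the proof in order to fix the constants.

\begin{lemma}\label{lem:density}
The reduced tree of $\sqrt nX$ at times $t_1,\dots,t_k$ has density
$$
p_T(\ell)=2\sqrt\pi\,a^{k-1/2}n^{3/2}\prod_{i=0}^k\psi_{m_i}(d_i)
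$$
with respect to the counting measure on shapes and the Lebesgue measure on lengths. Under this law, $\prob(d_i>y\sqrt{m_i})\le C\exp(-cy^2)$, where $c$ and $C$ depend only on $a$.
\end{lemma}

\begin{proof}
After multiplying time by $2n$, the process $\sqrt nX$ is $a^{-1/2}$ times a Brownian excursion of duration $2n$. By scaling, we may take $a=1$. In the Markov description of the excursion, the first and last intervals contribute the hitting-time densities $\frac12\psi_{m_0}(d_0)$ and $\frac12\psi_{m_k}(d_k)$, and the normalizing constant is $2\sqrt{2\pi}(2n)^{3/2}$. On each other interval the path is a Brownian motion killed at $0$. By the reflection principle, its minimum and endpoint have joint density $\psi_{m_i}(d_i)$. The heights and minima are the heights of the vertices of $T$, and the passage to edge lengths has Jacobian $1$. This gives the formula. The tail bound holds because the excursion is the norm of a three-dimensional Brownian bridge, and $d_i$ is at most twice its oscillation on an interval of length $m_i$.
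\end{proof}

\section{Expansion procedure}\label{s:exp}

In this section we compare the reduced trees of $X_n$ and $X$. It is essential for the sequel that the errors grow only polynomially with $k$.

\subsection{Preliminary estimates}

Fix $\epsilon\in(0,1)$, set $\Theta=n^\epsilon$, and assume that $2\le k\le\Theta$. The notation $\tO(y)$ stands for a quantity bounded by $C\Theta^{C_0}y$. The exponent $C_0$ is an absolute constant, while $C$ may depend on $\mu$ and $\epsilon$ (and, in Section \ref{s:main}, on the functional under study). Until Proposition \ref{prop:kpoint}, we assume that
$$
m=\min_i m_i\ge\Theta^{20}.
$$
Let $A=A_0\sqrt{\log n}$. By Lemma \ref{lem:density}, we can choose the constant $A_0$ so that, for the Brownian reduced tree,
\begin{equation}\label{eq:A}
\prob\big(\exists\,i:\ d_i\ge\tfrac12A\sqrt{m_i}\big)\le Cn^{-4}.
\end{equation}
For each shape we work in the region
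$$
\cR=\{\ell\,:\,d_i\le2A\sqrt{m_i}\text{ for all }i\}.
$$
On $\cR$ we have $\rho\le2A\sqrt m$, so that $m^{-1}=\tO(\rho^{-2})$. Since $x^j\psi_s^{(j)}(x)/\psi_s(x)$ is a polynomial in $x^2/s$, we have, for large $n$,
\begin{equation}\label{eq:der}
\big|x^j\psi_{m_i}^{(j)}(x)\big|\le\Theta\,\psi_{m_i}(x)\qquad(1\le j\le4,\ \ 0<x\le4A\sqrt{m_i}).
\end{equation}
Consequently, for $\ell\in\cR$,
\begin{equation}\label{eq:slow}
|x/d_i-1|\le\Theta^{-2}\quad\Longrightarrow\quad\psi_{m_i}(x)=\psi_{m_i}(d_i)\big(1+O(\Theta^{-1})\big).
\end{equation}
A product of $k+1$ factors $1+O(\Theta^{-1})$ stays between two positive constants.

\begin{lemma}\label{lem:short}
For all $y_0,y>0$,
$$
\sum_T\int_{\cR}\one_{\rho_0\le y_0,\,\rho\le y}\;p_T=\tO\Big(\frac{y_0y}m\Big),\qquad
\sum_T\sum_e\int_{\cR\cap\{\ell_e=0\}}\one_{\rho\le y}\;p_T=\tO\Big(\frac ym\Big),
$$
where the last integral is taken over the $2k-2$ remaining coordinates.
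\end{lemma}

\begin{proof}
Let $h=\sqrt m/A$ and $\ell\in\cR$. Lengthen two distinct edges $e,e'$ by amounts in $[0,h]$. At most four of the $d_i$ change. Each of them increases, and $d_i^2/m_i$ increases by $O(1)$. Thus $p_T$ decreases at most by a constant factor. We average over the two amounts and integrate over the other $2k-3$ coordinates. For every fixed value of $(\ell_e,\ell_{e'})$, this bounds the integral of $\one_\cR p_T$ over those coordinates by $Ch^{-2}\int p_T$. It remains to integrate over the allowed values of $(\ell_e,\ell_{e'})$, or of $\ell_{e'}$ alone, and to sum over $e$, $e'$ and $T$.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $s\in[m,2n]$, $1\le d\le2A\sqrt s$ and $x\in[d/2,2d]$. Suppose that $K=ax$ and $N$ are integers, congruent modulo $D$, with $|2N-(s-d)|\le2$. Then
$$
\frac{q(K,N)}{D\,\psi_s(x)}=1-\Big(\frac d{2a}+\frac{\kappa+1}2\,x\Big)\frac{\psi_s''(x)}{\psi_s(x)}+O\Big(\frac\Theta s\Big).
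$$
\end{lemma}

\begin{proof}
We apply \eqref{eq:dwass} and \eqref{eq:llt} with $z=-x\sqrt{a/(2N)}=O(A)$. As $\exp(-z^2/2)\ge n^{-C}$ and $N\ge n^\epsilon$, the additive remainder in \eqref{eq:llt} gives a relative error $O(1/N)$ once $J$ is large enough. By \eqref{eq:heat} and the identity $\gamma/(12a^2)=(\kappa+1)/2$, we get
$$
\frac{q(K,N)}D=\psi_{2N}(x)\Big(1-\frac{\kappa+1}2\,x\,\frac{\psi_{2N}''(x)}{\psi_{2N}(x)}+O\Big(\frac{A^C}s\Big)\Big).
$$
Replacing $2N$ by $s$ inside the parentheses costs $O(A^C/s)$. Taylor's formula for $\log\psi_s(x)$ in the variable $s$, together with \eqref{eq:heat}, gives
$$
\frac{\psi_{2N}(x)}{\psi_s(x)}=1-\frac d{2a}\,\frac{\psi_s''(x)}{\psi_s(x)}+O\Big(\frac{A^C}s\Big).
$$
Both corrections are $O(A^3/\sqrt s)$, and $A^C\le\Theta$ for large $n$. The result follows.
\end{proof}

\subsection{Probability of a reduced tree}

Let $j_1,\dots,j_k$ be integers with $|j_i-2nt_i|\le1$, and set $j_0=0$ and $j_{k+1}=2n$. We denote by $P_T(\ell)$ the probability that $M_{\mathcal H[\tau_n]}(j_1,\dots,j_k)=M(T,\ell)$, divided by the number of pairs that represent this matrix. It vanishes unless $\ell$ is \emph{admissible}, which means that $\ell\in\N^{2k-1}$ and that the height of each leaf $i$ has the parity of $j_i$. Define
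$$
\cQ=\sum_e\Big(\frac\kappa2\,\ell_e\,\partial_e^2+(\kappa-c_e)\,\partial_e\Big),\qquad \omega_e=\frac{1+\kappa}2-c_e .
$$

\begin{proposition}\label{prop:local}
Let $\ell\in\cR$ be admissible, with $\rho\ge\Theta^6$. If no coordinate of $\ell$ vanishes, then
$$
2^{-k}P_T(\ell)=p_T(\ell)+\cQ p_T(\ell)+\tO\big(\rho^{-2}p_T(\ell)\big).
$$
If $\ell_e=0$, then $2^{-k}P_T(\ell)=\omega_e\,p_T(\ell)+\tO(\rho^{-1}p_T(\ell))$.
\end{proposition}

\begin{proof}
If the root edge has length zero, both $P_T(\ell)$ and $\omega_e$ vanish. We exclude this case.

\textbf{An exact formula.} As in \cite{Aldous,Marckert}, we decompose $\tau_n$ along the subtree spanned by the visited nodes. Replace each edge $e$ of $T$ by a path of $\ell_e$ unit edges. This gives a plane tree $S$ with $k$ marked corners, which are the positions of the particle at times $j_1,\dots,j_k$. The base is not counted as a node of $S$. A node $v$ with $c$ children in $S$ and $r$ marks has $c+r+1$ \emph{slots}, separated by these children and marks. They belong to distinct sectors. The trees with reduced tree $(T,\ell)$ are obtained, each exactly once, by inserting a possibly empty forest in each slot, in such a way that sector $i$ receives
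$$
N_i=\tfrac12(j_{i+1}-j_i-d_i)
$$
nodes in total.

If the slots of $v$ receive $\zeta_0,\dots,\zeta_{c+r}$ trees, then $v$ has weight $\mu(c+\zeta_0+\dots+\zeta_{c+r})$. Counting compositions shows that the sums of these weights against $1$, against $\zeta_0$, and against either $\zeta_0\zeta_1$ or $\binom{\zeta_0}2$ are, respectively,
\begin{equation}\label{eq:binom}
W_v=\E\binom{\xi+r}{c+r},\qquad\E\binom{\xi+r}{c+r+1},\qquad\E\binom{\xi+r}{c+r+2}.
\end{equation}
Since at most one edge has length zero, only five types of nodes can occur:
$$
\begin{array}{c|ccccc}
(c,r)&(1,0)&(2,0)&(0,1)&(3,0)&(1,1)\\ \hline
W_v&1&a&2&(\kappa+1)a^2&a+1
\end{array}
$$
If all lengths are positive, then $\prod_vW_v=2^ka^{k-1}$. An inner edge of length zero merges two nodes of type $(2,0)$ into one of type $(3,0)$, and the matrix then has two representations. This gives the factor $(\kappa+1)/2=\omega_e$. A leaf edge of length zero merges types $(2,0)$ and $(0,1)$ into $(1,1)$. This gives the factor $(a+1)/(2a)=\omega_e$. Let $\omega$ be $1$ or $\omega_e$ accordingly. If $\omega=0$, there is nothing more to prove.

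Otherwise, we give the nodes independent slot counts, distributed as the weights divided by $W_v$. Let $K_i$ be the sum of the counts in sector $i$. Then
\begin{equation}\label{eq:exact}
P_T(\ell)=\frac{2^ka^{k-1}\omega}{q(1,n)}\ \E\Big[\prod_{i=0}^kq(K_i,N_i)\Big].
\end{equation}

\textbf{Moments.} Set $x_i=K_i/a$, $u_i=x_i-d_i$ and $y_i=u_i/d_i$. By \eqref{eq:binom}, the two counts at a node of type $(1,0)$, divided by $a$, have mean $1$, variance $2\kappa+1+1/a$ and covariance $\kappa$. There are fewer than $2k$ other nodes. Hence $\E[u_i]=O(k)$ and, for $i\ne i'$,
\begin{equation}\label{eq:second}
\E[u_i^2]=\Big(2\kappa+1+\frac1a\Big)d_i+O(k^2),\qquad \E[u_iu_{i'}]=\kappa\sum_{e\sim i,\ e\sim i'}\ell_e+O(k^2).
\end{equation}
When all lengths are positive, we need the exact mean. A count divided by $a$ has mean $\kappa+1$ for type $(2,0)$ and $(a+1)/(2a)$ for type $(0,1)$. An edge $e$ carries $\ell_e-1$ nodes of type $(1,0)$. In each sector, we share the contribution of a branch point equally between its two adjacent edges. An inner edge, a leaf edge and the root edge then contribute to $\E[u_i]$ the amounts
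$$
-1+(\kappa+1),\qquad-1+\frac{\kappa+1}2+\frac{a+1}{2a},\qquad-1+\frac{\kappa+1}2 .
$$
In each case this is $\kappa-c_e$, so that
\begin{equation}\label{eq:first}
\E[u_i]=\sum_{e\sim i}(\kappa-c_e).
\end{equation}

Whether or not a length vanishes, $K_i$ is a sum of at most $d_i+1$ independent variables, whose laws belong to a fixed finite family with moments of all orders. A joint cumulant of order two or three of the $u_i$ is a sum over the nodes shared by the sectors involved. It is therefore bounded by a constant times the smallest of their lengths. Using the Marcinkiewicz-Zygmund inequality and $k^2\le\rho\le d_i$, we obtain, for every $J$,
\begin{equation}\label{eq:higher}
\|y_i\|_J\le C_J\,\rho^{-1/2},\qquad \E[y_i]=O(k/\rho),\qquad\E[y_iy_{i'}y_{i''}]=O(k/\rho^2).
\end{equation}

\textbf{Periodicity.} Let $\mathcal C$ be the event that $K_i\equiv N_i$ modulo $D$ for all $i$. We claim that, for every polynomial $\Pi$ of degree at most $\rho-2$ in the slot counts,
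\begin{equation}\label{eq:period}
\E[\one_{\mathcal C}\,\Pi]=D^{-k}\,\E[\Pi].
\end{equation}
Write $\one_{\mathcal C}=D^{-k-1}\sum\prod_iz_i^{K_i-N_i}$, where the sum is over all $D$-th roots of unity $z_0,\dots,z_k$. The total number of children of the nodes of $S$ is $\sum_iK_i+\#S-1$, which is a multiple of $D$. Since $\sum_iN_i=n-\#S$ and $n\equiv1$, each of the $D$ constant vectors $(z_i)$ contributes $1$ to the sum.

If $(z_i)$ is not constant, some leaf edge separates two sectors with different values. One of the two other edges at its lower end has the same property. At least one of these two edges has length $\rho$ or more, and so carries at least $\rho-1$ nodes of type $(1,0)$. A given monomial of $\Pi$ does not involve one of these nodes. If $z\ne z'$ are the values on its two sides, this node contributes the independent factor
$$
\sum_j\mu(j)\,\frac{z^j-z'^j}{z-z'}=0 .
$$
This proves \eqref{eq:period}.

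Let $\prob^*$ and $\E^*$ refer to the conditional law given $\mathcal C$. By \eqref{eq:period}, $\prob(\mathcal C)=D^{-k}$, and \eqref{eq:second}--\eqref{eq:higher} remain true under $\prob^*$ for large $n$. Combining \eqref{eq:exact}, \eqref{eq:q1} and Lemma \ref{lem:density}, we obtain
\begin{equation}\label{eq:ratio}
\frac{P_T(\ell)}{2^k\omega\,p_T(\ell)}=\big(1+O(n^{-1})\big)\,\E^*\Big[\prod_i\pi_i\Big],\qquad\pi_i=\frac{q(K_i,N_i)}{D\,\psi_{m_i}(d_i)} .
\end{equation}

\textbf{Large fluctuations.} Let $\mathcal E=\{\max_i|y_i|\le\Theta^{-2}\}$. By \eqref{eq:higher} and $\rho\ge\Theta^6$, the probability $\prob^*(\mathcal E^c)$ is smaller than any negative power of $n$. We always have $\pi_i\le n^C$. If $|y_i|\le\Theta^{-2}$, then $\pi_i\le1+C/\Theta$ by Lemma \ref{lem:forest}, \eqref{eq:der} and \eqref{eq:slow}. Hence
$$
\pi_i\le f_i=1+C\Theta^{-1}+n^C(\Theta^2y_i)^{2J},
$$
and we can fix $J$ so large that $\|f_i\|_8\le1+C'/\Theta$ under $\prob$.

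Finner's generalization of H\"older's inequality \cite{Finner} states that, for non-negative functions of independent variables, if each variable enters at most four of the functions, then the mean of their product is at most the product of their $\mathbf L^4$ norms. Here each node meets at most four sectors. The polynomial $\prod_if_i^2$ has degree $4J(k+1)\le\rho-2$, so that
$$
\E^*\Big[\prod_if_i^2\Big]=\E\Big[\prod_if_i^2\Big]\le\prod_i\|f_i\|_8^2\le C .
$$
By the Cauchy-Schwarz inequality, the contribution of $\mathcal E^c$ to \eqref{eq:ratio} is $O(n^{-2})$.

\textbf{Taylor expansion.} Let $\mathbf x=(x_i)$, $\mathbf d=(d_i)$ and $\partial_i=\partial/\partial x_i$. Define
$$
\Psi(\mathbf x)=\prod_i\psi_{m_i}(x_i),\qquad\Psi_1(\mathbf x)=-\sum_i\Big(\frac{d_i}{2a}+\frac{\kappa+1}2\,x_i\Big)\partial_i^2\Psi(\mathbf x).
$$
On $\mathcal C\cap\mathcal E$, each correction in Lemma \ref{lem:forest} is $O(\Theta/\rho)$. Multiplying over $i$ gives
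$$
\Psi(\mathbf d)\prod_i\pi_i=\Psi(\mathbf x)+\Psi_1(\mathbf x)+\tO\big(\rho^{-2}\Psi(\mathbf d)\big).
$$
We expand $\Psi$ to order three and $\Psi_1$ to order one around $\mathbf d$. By \eqref{eq:der} and \eqref{eq:slow}, the remainders on $\mathcal E$ are
$$
\Psi(\mathbf d)\,\tO\Big(\sum_iy_i^4+\rho^{-1}\sum_iy_i^2\Big).
$$
By \eqref{eq:higher}, their mean is $\tO(\rho^{-2}\Psi(\mathbf d))$. The indicator of $\mathcal E$ can be removed from the polynomial terms at a smaller cost, again by the Cauchy-Schwarz inequality. Then \eqref{eq:higher} shows that the cubic terms of $\Psi$ and the linear terms of $\Psi_1$ also have mean $\tO(\rho^{-2}\Psi(\mathbf d))$. Up to this error, $\Psi(\mathbf d)\,\E^*[\prod_i\pi_i]$ is the value at $\mathbf d$ of
$$
\Psi+\sum_i\E[u_i]\,\partial_i\Psi+\frac12\sum_{i,i'}\E[u_iu_{i'}]\,\partial_i\partial_{i'}\Psi-\frac12\Big(\kappa+1+\frac1a\Big)\sum_id_i\,\partial_i^2\Psi .
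$$
All terms after the first are $\tO(\rho^{-1}\Psi)$, which proves the statement when $\ell_e=0$.

Assume now that all lengths are positive. The errors in \eqref{eq:second} contribute $\tO(\rho^{-2}\Psi)$. The total coefficient of $\partial_i^2\Psi$ is then $\frac\kappa2d_i=\frac\kappa2\sum_{e\sim i}\ell_e$, and an edge $e$ between sectors $i$ and $i'$ contributes $\kappa\ell_e\,\partial_i\partial_{i'}\Psi$. For such an edge, $\partial_e=\partial_i+\partial_{i'}$. The second-order terms thus add up to $\frac\kappa2\sum_e\ell_e\partial_e^2\Psi$. By \eqref{eq:first}, the first-order terms add up to $\sum_e(\kappa-c_e)\partial_e\Psi$. Inserting this in \eqref{eq:ratio} completes the proof.
\end{proof}

\subsection{Summation over reduced trees}

The trees with an edge of length zero contribute at the same order as $\cQ p_T$. We now show that, after the passage from sums to integrals, they exactly cancel the boundary terms of an integration by parts. No lower bound on $m$ is assumed in the next statement.

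\begin{proposition}\label{prop:kpoint}
Let $2\le k\le\Theta$ and $0<t_1<\dots<t_k<1$. Let $j_i\in\{0,\dots,2n\}$ satisfy $|j_i-2nt_i|\le1$, and set $\widehat\bt=(j_i/2n)_{1\le i\le k}$. If $G$ is a $\mathcal C^2$ function on $\R^{k\times k}$, bounded by $1$ together with its partial derivatives of orders one and two, then
$$
\E\big[G(M_{X_n}(\widehat\bt))\big]=\E\big[G(M_X(\bt))\big]+\frac1{\sqrt n}\,\E\big[\cL G(M_X(\bt))\big]+\tO\Big(\frac1{1+m}\Big).
$$
\end{proposition}

\begin{proof}
The three expectations are $O(k^4)$, so we may assume $m\ge\Theta^{20}$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. For each shape, set
$$
\chi(\ell)=\prod_i\chi_0\Big(\frac{d_i}{A\sqrt{m_i}}\Big),\qquad f(\ell)=\chi(\ell)\,G\Big(\frac{M(T,\ell)}{\sqrt n}\Big).
$$
The derivatives of $f$ of order $j\le2$ are $\tO(m^{-j/2})$. We first evaluate
$$
\Sigma(f)=\sum_T\sum_{\ell\,:\,\rho\ge\Theta^6}P_T(\ell)f(\ell).
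$$

\textbf{From sums to integrals.} The parities of the $k-1$ edges that are not leaf edges can be chosen freely, and they determine those of the leaf edges. The admissible vectors therefore form $2^{k-1}$ classes $\eta+2\N^{2k-1}$, with $\eta\in\{0,1\}^{2k-1}$. Admissibility is preserved if we change the parity of the root edge or of an inner edge, together with those of all leaf edges above it. Hence, for each $e$, exactly half of the classes have $\eta_e=0$.

As $\ell$ runs over one class, the cells $B_\ell=\prod_e([\ell_e-1,\ell_e+1]\cap\R_+)$ tile the orthant. We only consider the cells that meet the support of $f$. They lie in $\cR$. By \eqref{eq:der} and the inequality $\ell_e\le d_i$ for $e\sim i$, we have on $\cR$
$$
\nabla^j(fp_T)=\tO(\rho^{-j}p_T)\quad(j\le2),\qquad\nabla^j(f\,\cQ p_T)=\tO(\rho^{-j-1}p_T)\quad(j\le1).
$$
Suppose that $\rho(\ell)\ge\Theta^6$. By \eqref{eq:slow}, $p_T$ and $\rho$ vary by bounded factors on $B_\ell$. If no coordinate of $\ell$ vanishes, the cell is centered at $\ell$ and has volume $2^{2k-1}$. Proposition \ref{prop:local} and Taylor's formula give
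$$
2^{k-1}P_T(\ell)f(\ell)=\int_{B_\ell}\Big(f\,(p_T+\cQ p_T)+\tO(\rho^{-2}p_T)\Big).
$$
If $\ell_e=0$, the cell and its face in $\{\ell_e=0\}$ both have measure $2^{2k-2}$, and we get
$$
2^{k-1}P_T(\ell)f(\ell)=\int_{B_\ell}\Big(f\,(p_T+\cQ p_T)+\tO(\rho^{-1}p_T)\Big)+(2\omega_e-1)\int_{B_\ell\cap\{\ell_e=0\}}fp_T .
$$
On a cell of the second kind, $\rho_0\le1$.

We sum these identities over the cells and the shapes, and average over the classes. To bound the errors, we split $[1,2A\sqrt m]$ into $O(\log n)$ dyadic ranges for $\rho$. By Lemma \ref{lem:short}, each range contributes $\tO(1/m)$. The omitted cells lie in $\cR\cap\{\rho\le2\Theta^6\}$. By the same lemma, the integrals of $(1+\rho^{-1})p_T$ over this set, and of $p_T$ over its intersections with the hyperplanes $\{\ell_e=0\}$, add up to $\tO(1/m)$. We may thus restore these cells. Since the face term for $e$ appears in half of the classes,
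$$
\Sigma(f)=\sum_T\Big(\int f\,(p_T+\cQ p_T)+\sum_e\Big(\omega_e-\frac12\Big)\int_{\{\ell_e=0\}}fp_T\Big)+\tO(1/m).
$$

\textbf{Integration by parts.} In the variable $\ell_e$, with the other ones fixed,
$$
\int_0^\infty\! f\Big(\frac\kappa2\ell_e\partial_e^2+(\kappa-c_e)\partial_e\Big)p_T
=\int_0^\infty\! p_T\Big(\frac\kappa2\ell_e\partial_e^2+c_e\partial_e\Big)f+\Big(c_e-\frac\kappa2\Big)fp_T\Big|_{\ell_e=0}.
$$
As $\omega_e-\frac12=\frac\kappa2-c_e$, all boundary terms cancel. By \eqref{eq:Ledges},
$$
\Sigma(f)=\sum_T\int(f+\cL f)\,p_T+\tO(1/m).
$$
By \eqref{eq:A}, \eqref{eq:tail} and the Cauchy-Schwarz inequality, replacing $\chi$ by $1$ in the last integral costs $\tO(1/n)$. After rescaling the lengths, we obtain
\begin{equation}\label{eq:sigma}
\Sigma(f)=\E\big[G(M_X(\bt))\big]+n^{-1/2}\,\E\big[\cL G(M_X(\bt))\big]+\tO(1/m).
\end{equation}

\textbf{Remaining trees.} Taking $G=1$ in \eqref{eq:sigma} gives $\Sigma(\chi)=1+\tO(1/m)$. Hence the non-negative weights $P_T(\ell)(1-\chi(\ell)\one_{\rho\ge\Theta^6})$ have total mass $\tO(1/m)$. For general $G$, it follows that $\E[G(M_{X_n}(\widehat\bt))]=\Sigma(f)+\tO(1/m)$.
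\end{proof}

\section{Main results}\label{s:main}

\subsection{Smooth functionals}

An \emph{integral statistic} is a functional
$$
\Phi(x)=\int_{[0,1]^r}g\big(\bt,M_x(\bt)\big)\,\dd\bt ,
$$
where the real kernel $g$ is measurable and of class $\mathcal C^2$ in $M\in\R^{r\times r}$. We require that $g$ and its derivatives of orders one and two in $M$ be bounded by $C(1+|M|)^C$, uniformly in $\bt$. No regularity in $\bt$ is needed. Examples are the scalar products $\langle x,w\rangle$ with $w$ bounded, the squared $\mathbf L^2$ distance to a bounded curve, and the moments of the distance between two uniform points of the tree.

For integral statistics $\Phi$ and $\Phi'$ with kernels $g$ and $g'$, define
\begin{align*}
\cL\Phi(x)&=\int\cL g\big(\bt,M_x(\bt)\big)\,\dd\bt,\\
\Gamma(\Phi,\Phi')(x)&=\sum_{i,j,i',j'}\iint\partial_{ij}g\big(\bt,M_x(\bt)\big)\,\partial_{i'j'}g'\big(\bt',M_x(\bt')\big)\,\check x(t_i,t_j,t'_{i'},t'_{j'})\,\dd\bt\,\dd\bt',
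\end{align*}
where $\cL$ acts on the matrix variable as in \eqref{eq:L}. A \emph{smooth functional} is a function $F=\phi(\Phi_1,\dots,\Phi_d)$ of integral statistics, where $\phi$ is $\mathcal C^\infty$ and each of its derivatives has at most polynomial growth. We set
$$
\cL F=\sum_u\partial_u\phi(\Phi)\,\cL\Phi_u+\frac\kappa2\sum_{u,v}\partial_u\partial_v\phi(\Phi)\,\Gamma(\Phi_u,\Phi_v),\qquad\Phi=(\Phi_1,\dots,\Phi_d).
$$

We begin with characteristic functions. The proof represents an exponential as the mean of a finite product over Poisson points. This device is the Poisson estimator of Monte Carlo theory (see \cite{BPRF}).

\begin{proposition}\label{prop:cf}
Let $\Phi_1,\dots,\Phi_d$ be integral statistics and $F_\theta=\exp(\ii\,\theta\cdot\Phi)$. Uniformly in $|\theta|\le n^{\epsilon/4}$,
$$
\E[F_\theta(X_n)]=\E[F_\theta(X)]+n^{-1/2}\,\E[\cL F_\theta(X)]+\tO(1/n).
$$
\end{proposition}

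\begin{proof}
After adding dummy times, $\Phi_\theta=\theta\cdot\Phi$ is an integral statistic with a kernel $g$ of some order $r\ge2$. We multiply $g$ by $\prod_{i,j}\chi_0(M_{ij}/\log n)$. By \eqref{eq:tail}, this changes the three expectations by $O(1/n)$. For large $n$, the new kernel and its first two derivatives are bounded by $B=n^{\epsilon/3}$.

\textbf{Rounding the times.} For $t\in[0,1]$, let $\widehat t$ be one of the two endpoints of the interval of the grid $\frac1{2n}\mathbf Z$ containing $t$, chosen at random with mean $t$. Different times are rounded independently. Rounding changes each entry of $M_{X_n}(\bt)$ by at most $n^{-1/2}$. If $t_i$ and $t_j$ correspond to distinct edges of the tree, then on the product of their grid intervals $\check X_n(t_i,t_j)$ is either constant, or equal to $X_n(t_i)$, or equal to $X_n(t_j)$. In each case it is affine, as are the diagonal entries. Given the tree, the rounding error is therefore centered, except for $\bt$ in a set of measure $O(1/n)$. Let $\mathbf U$ be uniform on $[0,1]^r$. By Taylor's formula,
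\begin{equation}\label{eq:round}
\E\big[g(\mathbf U,M_{X_n}(\widehat{\mathbf U}))\,\big|\,X_n\big]=\Phi_\theta(X_n)+O(B/n).
\end{equation}

\textbf{Poisson sampling.} Let $\nu$ be a Poisson variable with mean $B^2$, and let $\mathbf U^1,\mathbf U^2,\dots$ be copies of $\mathbf U$, all independent. Let $\bt$ be the concatenation of $\mathbf U^1,\dots,\mathbf U^\nu$, which consists of $k=r\nu$ times. For $M\in\R^{k\times k}$ with diagonal blocks $M^1,\dots,M^\nu$, define
$$
G(M)=\prod_{s=1}^\nu\big(1+\ii B^{-2}g(\mathbf U^s,M^s)\big).
$$
Since $g$ is real, $G$ and its partial derivatives of orders one and two are bounded by $V=(1+B^{-2})^{\nu/2}$, and $\E[V^2]=\exp(1)$. The generating function of $\nu$ and \eqref{eq:round} give
$$
\E\big[G(M_{X_n}(\widehat\bt))\,\big|\,X_n\big]=F_\theta(X_n)+O(B/n),\qquad\E\big[G(M_X(\bt))\,\big|\,X\big]=F_\theta(X).
$$
In $\cL G$, the derivatives fall either on one factor or on two distinct factors. The first two derivatives of the generating function of $\nu$ then give
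$$
\E\big[\cL G(M_X(\bt))\,\big|\,X\big]=F_\theta(X)\Big(\ii\,\cL\Phi_\theta-\frac\kappa2\,\Gamma(\Phi_\theta,\Phi_\theta)\Big)(X)=\cL F_\theta(X).
$$

We now condition on $\nu$, $\bt$ and $\widehat\bt$. If $\nu=0$, there is no error. If $2\le k\le\Theta$, we sort the times and apply Proposition \ref{prop:kpoint} to the real and imaginary parts of $G/V$. For $k$ uniform times, $\prob(m\le y)\le Ck^2y/n$, so that $(1+m)^{-1}$ has mean $O(k^2n^{-1}\log n)$. These values of $k$ thus contribute an error $\tO(1/n)$. If $k>\Theta$, the error is at most $CVk^4$. Since $B^2=\Theta^{2/3}$, the probability of this case is smaller than any negative power of $n$, and the Cauchy-Schwarz inequality concludes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Under {\normalfont(H)}, for every smooth functional $F$ and every $\epsilon>0$,
$$
\E[F(X_n)]=\E[F(X)]+\frac1{\sqrt n}\,\E[\cL F(X)]+O(n^{-1+\epsilon}).
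$$
\end{theorem}

\begin{proof}
If $\|x\|_\infty\le\log n$, then $|\Phi(x)|\le(\log n)^C$. We multiply $\phi$ by a smooth cutoff equal to $1$ on a ball of twice this radius. By \eqref{eq:tail}, the three expectations change by $O(1/n)$. The resulting function can be written as $\int\widehat\phi_n(\theta)\exp(\ii\,\theta\cdot z)\,\dd\theta$, and integration by parts gives, for every $J$,
$$
|\widehat\phi_n(\theta)|\le C_J(\log n)^{C_J}(1+|\theta|)^{-J}.
$$
The error in the expansion is linear in $\phi$. For $F_\theta$, it is $\tO(1/n)$ when $|\theta|\le n^{\epsilon/4}$, and it is always $O(1+|\theta|^2)$. Integrating against $\widehat\phi_n$, with $J$ large, gives an error $\tO(1/n)=O(n^{-1+C_0\epsilon})$. Since $C_0$ is absolute and $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
The remainder cannot be replaced by $o(n^{-1})$. For the geometric distribution, $\kappa=b=0$. The Harris paths of the plane trees with $n$ nodes have total area $4^{n-1}$, so that
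$$
\E\Big[\int_0^1X_n\Big]=\frac{4^{n-1}}{2\sqrt n\,\binom{2n-2}{n-1}}=\frac{\sqrt\pi}2\Big(1-\frac3{8n}+O(n^{-2})\Big).
$$
\end{remark}

\subsection{Interpretation through the Brownian snake}

Given a path $x$, let $Z^x$ be a centered Gaussian process with covariance $\check x(s,t)$. We denote by $\kappa_+$ and $\kappa_-$ the positive and negative parts of $\kappa$.

\begin{corollary}\label{cor:snake}
Let $F(x)=\phi(\langle x,w_1\rangle,\dots,\langle x,w_d\rangle)$ be a smooth functional, with bounded $w_1,\dots,w_d$. Then \eqref{eq:intro} holds and, for every $\epsilon>0$,
$$
\E\Big[F\Big(X_n+\frac{\sqrt{\kappa_-}}{n^{1/4}}\,Z^{X_n}\Big)\Big]=\E\Big[F\Big(X+\frac{\sqrt{\kappa_+}}{n^{1/4}}\,Z^X+\frac b{\sqrt n}\Big)\Big]+O(n^{-1+\epsilon}).
$$
\end{corollary}

\begin{proof}
For $\Phi_u=\langle\cdot,w_u\rangle$, we have $\cL\Phi_u=b\int w_u$, and $\Gamma(\Phi_u,\Phi_v)(x)$ is the covariance of $\langle Z^x,w_u\rangle$ and $\langle Z^x,w_v\rangle$. Hence $\cL F(x)=bF'(x)(\one)+\frac\kappa2\Delta F(x)$, with $\Delta F(x)=\E[F''(x)(Z^x,Z^x)]$. This is \eqref{eq:intro}.

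We now apply Taylor's formula on both sides, conditionally on the driving path. The terms of odd degree in the snake have mean zero. Up to $O(1/n)$, the two sides are therefore
$$
\E\Big[F(X_n)+\frac{\kappa_-}{2\sqrt n}\Delta F(X_n)\Big]\quad\text{and}\quad\E\Big[F(X)+\frac{\kappa_+}{2\sqrt n}\Delta F(X)+\frac b{\sqrt n}F'(X)(\one)\Big].
$$
Each $\Gamma(\Phi_u,\Phi_v)$ is an integral statistic, so $\Delta F$ is a smooth functional. It remains to apply Theorem \ref{thm:main} to $F$ and to $\Delta F$.
\end{proof}

\subsection{Distribution functions of linear statistics}

We consider
$$
L(x)=\int_0^1w(t)\,x(t)\,\dd t+\int_0^1\!\!\int_0^1\widetilde w(s,t)\,\check x(s,t)\,\dd s\,\dd t,
$$
where $w$ and $\widetilde w$ are bounded and measurable. We call $L$ \emph{non-degenerate} if $w$ or $-w$ is bounded below by a positive constant on some non-empty open interval $I$. This holds in particular when $w$ is continuous and not identically zero. Here $\cL L$ is the constant
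$$
c_L=b\int w+\alpha\iint\widetilde w ,
$$
and
\begin{equation}\label{eq:gammaL}
\Gamma(L,L)(x)=\int_0^\infty\sum_{I'}\Big(\int_{I'}w+\iint_{I'\times I'}\widetilde w\Big)^2\dd y,
\end{equation}
where the sum runs over the connected components $I'$ of $\{x>y\}$.

\begin{theorem}\label{thm:cdf}
Assume {\normalfont(H)} and let $L$ be non-degenerate. The measures $\prob(L(X)\in\dd y)$ and $\E[\Gamma(L,L)(X)\,;\,L(X)\in\dd y]$ have densities $f_L$ and $h_L$ in the Schwartz space. Set
$$
R_L=-c_Lf_L+\frac\kappa2\,h_L' .
$$
Then, for every $\epsilon>0$,
$$
\sup_{y\in\R}\Big|\prob(L(X_n)\le y)-\prob(L(X)\le y)-\frac{R_L(y)}{\sqrt n}\Big|=O(n^{-1+\epsilon}).
$$
The function $R_L$ vanishes identically if and only if $\kappa=c_L=0$. In all other cases, the Kolmogorov distance between $L(X_n)$ and $L(X)$ is equivalent to $\|R_L\|_\infty\,n^{-1/2}$.
\end{theorem}

The high frequencies are controlled by the following lemma, which is proved at the end of the section.

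\begin{lemma}\label{lem:decay}
If $L$ is non-degenerate, there are $c,C>0$ such that, for $1\le|\theta|\le n$,
$$
\big|\E[\exp(\ii\theta L(X_n))]\big|\le Cn^{3/2}\exp\big(-c|\theta|^{2/3}\big).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cdf}]
Let $\widehat f$ and $\widehat h$ be the Fourier transforms of the two measures, and let $\widehat f_n$ be the characteristic function of $L(X_n)$. Proposition \ref{prop:cf} states that, for $|\theta|\le n^{\epsilon/4}$,
\begin{equation}\label{eq:cfL}
\widehat f_n(\theta)=\widehat f(\theta)+\frac{\widehat r(\theta)}{\sqrt n}+\tO(1/n),\qquad\widehat r(\theta)=\ii\theta c_L\widehat f(\theta)-\frac\kappa2\theta^2\,\widehat h(\theta).
\end{equation}

We first prove regularity. Take $\epsilon$ so small that the error is $O(n^{-3/4})$. Given $J\ge4/\epsilon$ and a large $|\theta|$, let $n$ be the smallest allowed size exceeding $|\theta|^J$. By Lemma \ref{lem:decay} and \eqref{eq:cfL},
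$$
\big|\widehat f(\theta)+n^{-1/2}\,\widehat r(\theta)\big|\le C_J\,n^{-3/4}.
$$
As $\widehat r(\theta)=O(\theta^2)$ and $J$ is arbitrary, $\widehat f$ decays faster than any power. The same inequality then shows that $\widehat r$ does too, and hence so does $\widehat h$ if $\kappa\ne0$. But $\widehat h$ depends on $\mu$ only through a scaling by $\sigma$, and $\kappa=-1$ for binary trees. The conclusion therefore holds for every $\mu$. Both measures have moments of all orders, so all derivatives of $\widehat f$ and $\widehat h$ are bounded. By the Landau-Kolmogorov inequalities on half-lines, these derivatives also decay faster than any power. Thus $f_L$ and $h_L$ exist and are Schwartz functions, and $\widehat r$ is the Fourier transform of $R_L'$.

By Esseen's smoothing inequality \cite[Chapter V]{Petrov}, the supremum in the statement is at most
$$
C\int_{-n}^n\big|\widehat f_n(\theta)-\widehat f(\theta)-n^{-1/2}\,\widehat r(\theta)\big|\,\frac{\dd\theta}{|\theta|}+\frac Cn .
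$$
For $|\theta|\le1/n$, the integrand is bounded, by \eqref{eq:tail}. The range $1/n\le|\theta|\le n^{\epsilon/4}$ contributes $\tO(1/n)$, by \eqref{eq:cfL}. The remaining range contributes $O(1/n)$, by Lemma \ref{lem:decay} and the decay of $\widehat f$ and $\widehat r$. This proves the expansion.

Finally, $\int R_L=-c_L$. If $c_L=0$, then $\int yR_L(y)\,\dd y=-\frac\kappa2\E[\Gamma(L,L)(X)]$. This expectation is positive, since the short components contained in $I$ give a positive contribution to \eqref{eq:gammaL}.
\end{proof}

\begin{remark}
The sum of the distances from the nodes to the root is $n^{3/2}\int_0^1X_n-n/2$. With $w=1$ and $\widetilde w=0$, Theorem \ref{thm:cdf} is thus an Edgeworth expansion for the convergence of the total path length to the Airy distribution, valid for every $\mu$ satisfying (H).
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
We follow the usual strategy of conditioning so as to obtain a sum of independent terms. We may assume that $w\ge c>0$ on $I$. Let $\eta>0$ be a small constant and $s=\lfloor\eta n|\theta|^{-2/3}\rfloor$, so that $\eta n^{1/3}-1\le s\le\eta n$. A \emph{fringe subtree} consists of a node and all its descendants. A \emph{block} is a maximal fringe subtree with fewer than $2s$ nodes. Let $\mathcal G$ record the tree in which each block is replaced by a leaf labelled with its size. Given $\mathcal G$, the blocks are independent conditioned Galton-Watson trees, and their time intervals are known. A block is \emph{useful} if it has at least $s$ nodes and its time interval lies in $I$.

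\textbf{Contribution of a useful block.} A block of size $s'$ occupies an interval $[t,t+s'/n]$, on which
$$
X_n(t+us'/n)=X_n(t)+\sqrt{s'/n}\;Y(u),\qquad0\le u\le1,
$$
with $Y$ distributed as $X_{s'}$. The function $\check X_n$ depends on $Y$ only when both its arguments lie in this interval. Hence $L(X_n)$ is the sum of a $\mathcal G$-measurable variable and of conditionally independent terms $(s'/n)^{3/2}\,\Xi$, one for each block, where
$$
\Xi=\int_0^1w(t+us'/n)\,Y(u)\,\dd u+O\Big(\frac{s'}n\int_0^1Y\Big).
$$
For a useful block and $\eta$ small, $\Xi$ lies between two fixed positive multiples of $\int Y$. By \eqref{eq:aldous}, this area converges in law to a finite variable with unbounded support. The conditional variance of $\Xi$ is therefore bounded below. Its third moment is bounded above, by \eqref{eq:tail}. So its characteristic function at $\vartheta$ has modulus at most $1-c\vartheta^2$ for $|\vartheta|\le\vartheta_0$, where $c$ and $\vartheta_0$ do not depend on $\eta$. Here $|\vartheta|=|\theta|(s'/n)^{3/2}$ lies between $(\eta/2)^{3/2}$ and $(2\eta)^{3/2}$. Once $\eta$ is fixed small enough, each useful block contributes a factor of modulus at most $1-c'$ to $\E[\exp(\ii\theta L(X_n))\,|\,\mathcal G]$.

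\textbf{Number of useful blocks.} The numbers of children of $\tau_n$ in depth-first order are distributed as $(\xi_1,\dots,\xi_n)$ conditioned on an event of probability $q(1,n)\ge cn^{-3/2}$. Among the indices $u$ such that $u/n$ lies in the middle third of $I$, choose at least $cn/s$ disjoint windows of $3s$ consecutive indices. Without the conditioning, the sequence read from the start of a window codes independent Galton-Watson trees. Call the window successful if one of the first $\lfloor\sqrt s\rfloor$ trees has size in $[s,2s)$, while the others have total size less than $s$. This event depends only on the window. Its probability is
$$
\lfloor\sqrt s\rfloor\sum_{s\le N<2s}q(1,N)\ \sum_{N<s}q(\lfloor\sqrt s\rfloor-1,N),
$$
which is bounded below by \eqref{eq:dwass} and \eqref{eq:llt}. By Hoeffding's inequality, $\tau_n$ has at least $c'n/s$ successful windows, except with probability $Cn^{3/2}\exp(-c'n/s)$.

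These windows give disjoint fringe subtrees with sizes in $[s,2s)$. Each lies in a block, and no block contains two of them. The node of rank $u$ and height $h$ is first visited at time $2u-h$. Hence, for $\eta$ small, all these blocks are useful unless the height of the tree exceeds $\eta n$. By \eqref{eq:tail}, this has probability at most $C\exp(-cn)$. Since $n\ge n/s\ge|\theta|^{2/3}$, the lemma follows.
\end{proof}

\section{Application to inference}\label{s:stat}

Assumption (H) remains in force, and $\epsilon>0$ is arbitrary. As in \cite{AGH}, we write $E_t=\E[\ee_t]=\sqrt{8t(1-t)/\pi}$.

\subsection{Mean and covariance of the Harris path}

The next result gives the rate of convergence asked for in \cite{AGH}. It also gives the first correction to the covariance kernel used in functional principal component analysis.

\begin{corollary}\label{cor:mean}
For fixed $0<s<t<1$,
\begin{align*}
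\E\big[\mathcal H[\tau_n](2nt)\big]&=\frac{2\sqrt n}\sigma\,E_t+b+O(n^{-1/2+\epsilon}),\\
\Cov\big(X_n(s),X_n(t)\big)&=\frac4{\sigma^2}\Cov(\ee_s,\ee_t)+\frac\kappa{\sigma\sqrt n}\,(E_s+E_t-E_{t-s})+O(n^{-1+\epsilon}).
\end{align*}
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:kpoint} with $k=2$ to $M_{11}$, $M_{22}$ and $M_{11}M_{22}$. We truncate these functions and average over independent roundings of $s$ and $t$, as in the proof of Proposition \ref{prop:cf}. We have $\cL M_{ii}=b$ and $\cL(M_{11}M_{22})=\kappa M_{12}+b(M_{11}+M_{22})$. It remains to compute $\E[\check X(s,t)]$. For $k=2$, the density of Lemma \ref{lem:density} is invariant under a cyclic relabelling of the sectors. Hence $X(s)+X(t)-2\check X(s,t)$ has the law of $X(t-s)$, and $\E[\check X(s,t)]=\sigma^{-1}(E_s+E_t-E_{t-s})$.
\end{proof}

\begin{remark}
For binary trees, $b=-\frac12-\sigma^{-2}<0$. This proves, for each $t\in(0,1)$ and large $n$, the convergence from below observed in \cite{AGH}. It is not a general phenomenon. The binomial law with parameters $2$ and $\frac12$ has $\sigma^2=\frac12$ and $b=-\frac52$. The law with masses $\frac18,\frac56,\frac1{24}$ at $0,1,4$ has the same variance, but $b=\frac16$. No correction factor depending only on $n$ and $\sigma$ can remove the leading bias for both.
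\end{remark}

\subsection{Least square estimation}

The statistic of \cite{AGH} is $\widehat\lambda[\tau_n]=\langle X_n,w\rangle$, with $w=E/(2\|E\|_2^2)$. It converges in law to $\sigma^{-1}\Lambda_\infty$, where $\Lambda_\infty=2\langle\ee,w\rangle$ has mean $1$. Theorem \ref{thm:cdf} applies to it. Set
$$
c_0=\int_0^1w=3\Big(\frac\pi8\Big)^{3/2},\qquad c_1=\iint w(s)w(t)\,\big(E_s+E_t-E_{|t-s|}\big)\,\dd s\,\dd t .
$$
For a forest of $N$ independent copies of $\tau_n$, the least square estimator $\widehat\lambda_{ls}$ is the average of $\widehat\lambda$ over the forest.

By Corollary \ref{cor:mean}, the leading error on the mean path is constant in time. This suggests adding an intercept to the regression on $2E$, which replaces $w$ by
$$
w^*=\frac{E-\overline E}{2\,\|E-\overline E\|_2^2},\qquad\overline E=\int_0^1E_t\,\dd t .
$$
Let $\widehat\lambda^*_{ls}$ be the average of $\langle X_n,w^*\rangle$ over the forest. Computing it requires no knowledge of $\mu$ and no simulation.

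\begin{corollary}
Uniformly in $N$,
$$
\E[\widehat\lambda_{ls}]=\frac1\sigma+\frac{c_0b}{\sqrt n}+O(n^{-1+\epsilon}),\qquad\E[\widehat\lambda^*_{ls}]=\frac1\sigma+O(n^{-1+\epsilon}).
$$
Let $n$ and $N$ tend to infinity. If $N/n\to\varrho<\infty$, then
$$
\sqrt N\,\big(\widehat\lambda_{ls}-\sigma^{-1}\big)\stackrel{(d)}{\longrightarrow}\mathcal N\big(c_0b\sqrt\varrho,\ \sigma^{-2}\Var(\Lambda_\infty)\big).
$$
If $N\le n^{2-\delta}$ for some $\delta>0$, then
$$
\sqrt N\,\big(\widehat\lambda^*_{ls}-\sigma^{-1}\big)\stackrel{(d)}{\longrightarrow}\mathcal N\big(0,\ 4\sigma^{-2}\Var\langle\ee,w^*\rangle\big).
$$
\end{corollary}

\begin{proof}
The means are given by Theorem \ref{thm:main}, because $\int w^*=0$ and $\langle2E,w^*\rangle=1$. The variances of the summands converge, and their third moments are bounded by \eqref{eq:tail}. Lyapunov's central limit theorem gives the result.
\end{proof}

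When $b\ne0$, the bias of $\widehat\lambda_{ls}$ is thus negligible against its fluctuations only if $N=o(n)$. The intercept extends this range almost to $n^2$.

\subsection{Estimation by minimal Wasserstein distance}

Let $Q$ be the quantile function of $\Lambda_\infty$. The second estimator of \cite{AGH} is $\widehat\lambda_W=\langle\widehat Q,Q\rangle/\|Q\|_2^2$, where $\widehat Q$ is the empirical quantile function of $\widehat\lambda$ over the forest. It depends on the whole law of $\widehat\lambda[\tau_n]$, so that the snake term enters its bias.

\begin{corollary}
For fixed $n$, the estimator $\widehat\lambda_W$ converges almost surely, as $N\to\infty$, to a constant $\lambda_W(n)$. As $n\to\infty$,
$$
\lambda_W(n)=\frac1\sigma+\frac{c_0b+\kappa c_1/2}{\E[\Lambda_\infty^2]\,\sqrt n}+o(n^{-1/2}).
$$
\end{corollary}

\begin{proof}
Let $L=\langle\cdot,w\rangle$, and let $F_n$ and $F_\infty$ be the distribution functions of $L(X_n)$ and $L(X)$. Since $L(X_n)$ takes finitely many values, the law of large numbers gives $\lambda_W(n)=\langle F_n^{-1},Q\rangle/\|Q\|_2^2$. By Fubini's theorem,
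$$
\E[\Lambda_\infty^2]\,\big(\lambda_W(n)-\sigma^{-1}\big)=-\int_0^\infty\!\int_{F_\infty(y)}^{F_n(y)}Q(u)\,\dd u\,\dd y .
$$
By \eqref{eq:tail} and the Cauchy-Schwarz inequality, the range $y>\log n$ contributes $O(1/n)$.

The excursion is the weak limit, as $\delta\downarrow0$, of a Brownian bridge conditioned to stay above $-\delta$ \cite{DIM}. This is a Gaussian measure conditioned on a convex set. Log-concavity is preserved by linear maps and weak limits \cite{Borell}, so $\Lambda_\infty$ has a log-concave law. Its support is $\R_+$. Consequently $Q$ is continuous on $(0,1)$, $Q(F_\infty(y))=\sigma y$, and $\E[\Lambda_\infty\,|\,\Lambda_\infty>z]\le z+1$ for $z\ge0$. The average of $Q$ between $F_\infty(y)$ and $F_n(y)$ is therefore at most $\sigma y+1$, and it tends to $\sigma y$. By Theorem \ref{thm:cdf}, $\sqrt n(F_n-F_\infty)=R_L+O(n^{-1/4})$ uniformly. Dominated convergence gives
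$$
\sqrt n\ \E[\Lambda_\infty^2]\,\big(\lambda_W(n)-\sigma^{-1}\big)\longrightarrow-\sigma\int_0^\infty yR_L(y)\,\dd y=c_0b+\frac{\kappa\sigma}2\,\E[\Gamma(L,L)(X)].
$$
Finally, $\sigma\,\E[\Gamma(L,L)(X)]=c_1$ by the proof of Corollary \ref{cor:mean}.
\end{proof}

\end{document}
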